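# Optimal Exponential Rates for Quantile Estimation in Piecewise Analytic Simulation Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a quantile of $m(X)$ from $n$ adaptively chosen exact evaluations of a costly function $m$. The input $X$ has a known bounded density on $[0,1]^d$, and $m(X)$ has a density bounded away from zero near the quantile. The function $m$ is bounded and piecewise analytic, meaning that its subgraph is semianalytic. It may have kinks, jumps, cusps and root singularities of unknown number and location. We construct a single estimate whose error is at most $\exp(-c\,n^{1/d})$ for large $n$. If $m$ is continuous and $d\ge2$, its error is at most $\exp(-c\,n^{1/(d-1)})$ at all but finitely many levels. Both exponents are optimal, the second one already for analytic $m$. For the larger class of bounded subanalytic functions we obtain the bound $\exp(-c\,n^{1/(d(d+1))})$, which we do not claim to be optimal. The constants depend on $m$, and only evaluations of $m$ are counted as cost.

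*AMS classification:* Primary 62G05; secondary 65D15, 41A25, 32B20.

*Key words and phrases:* Quantile estimation, surrogate models, importance sampling, unknown singularities, exponential convergence, lower bounds.

## 1 Introduction

Let a computer experiment be described by $Y=m(X)$. The random input $X$ takes values in $[0,1]^d$ and has a known bounded density $f$. The bounded function $m:[0,1]^d\to\mathbb R$ is accessible only through expensive evaluations. With $G(y)=\mathbf P\{m(X)\le y\}$, we want to recover

$$q_{m(X),\alpha}=\inf\{y: G(y)\ge\alpha\},\qquad \alpha\in(0,1),$$

from $n$ evaluations, under the usual condition

$$m(X)\text{ has a density bounded away from zero in a neighborhood of }q_{m(X),\alpha}.\tag{1}$$

An order statistic has error of order $n^{-1/2}$. Faster rates were obtained with surrogates of $m$ by Enss et al. (2016) and with importance sampling by Kohler et al. (2018). Kohler and Tent (2016) combined the two methods. For Hölder smoothness $p$ they reached $n^{-1/2-p/d}$ up to logarithmic factors, and for $p\le1$ they reached $n^{-1/2-2p/d}$ when the relevant level set is concentrated at a point. Kohler and Krzyżak (2018) studied the data-driven choice of the surrogate. For Lipschitz functions satisfying a level set condition and $d\ge2$, Bernard et al. (2021) and Gu and Rey (2024) showed that $n^{-1/(d-1)}$ is the optimal deterministic rate for failure probabilities and for quantiles, respectively.

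These results measure a model by its global smoothness. The engineering application of Kohler and Tent shows how little this may say. Their output is the maximal magnification of a spring-mass-damper. A maximum of this kind is built from analytic formulas, but in general it has kinks, so the theory above applies only with $p\le1$. If a model switches between regimes and its output jumps, the theory does not apply at all. We therefore ask how many evaluations a quantile costs when a model is analytic apart from singularities about which nothing is known.

Let

$$A=\{(x,y)\in[0,1]^d\times\mathbb R: y\le m(x)\}.$$

We call $m$ *piecewise analytic* if $A$ is semianalytic. This means that near every point of $\mathbb R^{d+1}$ it is a finite Boolean combination of sets $\{h>0\}$ with $h$ real analytic. Every bounded function $\Phi(a_1(x),\dots,a_r(x))$ is of this kind if $\Phi$ is semialgebraic and the $a_i$ are analytic near the cube. This covers maxima, case distinctions, quotients and radicals of analytic functions. It also covers eigenvalues of symmetric matrices, values of linear programs and peak gains of rational transfer functions with analytic data.

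We call $m$ *subanalytic* if $A$ is locally a projection of a bounded semianalytic set. This larger class contains $\max_{s\in[0,1]^r}a(x,s)$ for every $a$ analytic near $[0,1]^{d+r}$.

We construct one estimate, which uses no information about $m$ other than its evaluations, and prove the following error bounds under (1).

| Model | Upper bound | Lower bound |
|---|---|---|
| piecewise analytic | $\exp(-c\,n^{1/d})$ | $\exp(-C\,n^{1/d})$ |
| piecewise analytic and continuous, $d\ge2$, all but finitely many levels | $\exp(-c\,n^{1/(d-1)})$ | $\exp(-C\,n^{1/(d-1)})$ |
| subanalytic | $\exp(-c\,n^{1/(d(d+1))})$ | $\exp(-C\,n^{1/d})$ |

The lower bound in the second row holds for analytic functions. Thus, outside finitely many levels, unknown kinks and cusps do not affect the optimal exponent, whereas allowing jumps costs exactly one dimension. As in Kohler and Tent (2016), $m$ is fixed and $n$ tends to infinity.

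The closest results on unknown singularities that we know are univariate. Plaskota and Wasilkowski (2005) and Plaskota, Wasilkowski and Zhao (2008) showed that adaptive sampling asymptotically restores the polynomial rates of smooth functions. In several variables, Bareilles et al. (2023) and Kinn and Petersen (2026) approximate functions and sets definable in o-minimal structures by piecewise polynomials and by neural networks. Exponential convergence of $hp$ methods (Guo and Babuška (1986)) relies on meshes graded towards known singularities. We know of no published exponential rate for multivariate black box functions with unknown singularities of the present generality.

Our method does not search for the corners and cusps of $m$. It recovers a few small regular patches of the boundary of $A$ and fits an implicit equation to them. By Hironaka's uniformization theorem, the equation then holds approximately on the whole relevant boundary, up to and through its singular points. One further evaluation per remaining region decides on which side of the graph that region lies. To get the optimal exponent, we take the equation monic and of bounded degree in one variable. This controls both the volume left undecided and the number of regions.

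Several ingredients have precedents. Implicit approximation appears in Shafer (1974) and Dokken (2001), and for discontinuous functions in Marx et al. (2021). The auxiliary polynomial in the subanalytic case follows Bombieri and Pila (1989), whose method Pila (2004) combined with uniformization. Comparing candidates on the set where they disagree is familiar from active learning (Balcan, Hanneke and Vaughan (2010)). From Kohler and Tent (2016) we take the ideas of restricting $f$ to an undecided region and of requiring accuracy only near the quantile. The lower bounds use the classical quadrature argument of squaring a polynomial.

We write $\|\cdot\|_S$ for the supremum norm on $S$, with $\|\cdot\|_\emptyset=0$, and $|\nu|$ for the sum of the entries of a multi-index. Polydiscs are centered at the origin. The positive constants $c,C$ may change from line to line. They never depend on $n$ or on the stage of a construction.

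Section 2 contains a general error bound and defines the estimate from a list of sampling schemes. Sections 3 and 4 supply the schemes and the upper bounds. Lower bounds are stated in Section 5, and all proofs are given in Section 6.

## 2 A general error bound

An *envelope* is a pair $(m^-,m^+)$ of measurable functions from $[0,1]^d$ to $[-\infty,\infty]$. It is *valid* if $m^-\le m\le m^+$ holds $\mathbf P_X$-almost everywhere.

Suppose that $J$ envelopes are given and we do not know which are valid. As long as there are remaining envelopes $i,j$, possibly equal, for which

$$D=\{x:m_i^-(x)>m_j^+(x)\}$$

has positive probability, we draw $Z$ from the importance sampling density $f\mathbf 1_D/\mathbf P_X(D)$. We evaluate $m(Z)$ and delete every envelope that is violated at $Z$. At the end, $m_n$ is the pointwise maximum of the remaining lower functions, or zero if none remains.

**Theorem 1** *This procedure uses at most $J$ evaluations. Almost surely, every valid envelope $(m^-,m^+)$ in the list satisfies*

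$$|m_n-m|\le m^+-m^-\quad\mathbf P_X\text{-almost everywhere}$$

*and*

$$|q_{m_n(X),\alpha}-q_{m(X),\alpha}|\le q_{m^+(X),\alpha}-q_{m^-(X),\alpha}.$$

A *scheme* is a procedure that evaluates $m$ in successive stages and returns an envelope after each stage. The schemes of Sections 3 and 4 are each specified by finitely many rational numbers. We enumerate all of them once and for all.

Given $n\ge2$, we run the $i$-th scheme, for $i\le J=\lfloor\log_2n\rfloor$, for at most $n$ stages and with at most $\lfloor n2^{-i-1}\rfloor$ evaluations. Each scheme contributes its last completed envelope, if it has one. A scheme that requests an undefined operation is dropped. We apply the above selection and set

$$\hat q_{n,\alpha}=q_{m_n(X),\alpha}.\tag{2}$$

At most $n$ evaluations are used. By Theorem 1, it suffices to exhibit one good scheme for each $m$. Minimizers and other choices below are fixed by measurable rules.

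## 3 A quantile estimate based on an implicit surrogate

A *chart* of $\mathbb R^k$ is a rational affine coordinate system $(u,w)\in\mathbb R^{k-1}\times\mathbb R$. Its *box* $Q$ is the set on which all coordinates lie in $[-1,1]$. *Interpolation of order $N$* on a box means tensor product interpolation at $N+1$ Chebyshev nodes per coordinate. We write $x=(x',x_d)$, where the coordinates may first be permuted.

A scheme of this section is specified by positive integers $R,H$, finitely many charts of $\mathbb R^{d+1}$, finitely many probes for each chart, and one of the two polynomial classes below. Put $\Omega=(0,1)^d\times(-R,R)$. The stages are indexed by $N=2,4,8,\dots$, and each has three parts.

**Probing.** There are two kinds of probes.

* A *graph probe* is a rational closed box $B\subset(0,1)^d$. We interpolate $m$ on $B$ with order $N$. The graph of the interpolant is the estimated patch.
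* A *wall probe* is a rational closed box $B\times[a,b]\times T\subset\Omega$ with $B\subset\mathbb R^{d-1}$. Let $y_0$ be the midpoint of the interval $T$. At each Chebyshev node $x'\in B$ we make $2N$ bisection steps on $[a,b]$ for the condition $m(x',x_d)\ge y_0$. Interpolation of order $N$ of the results gives a function $\hat\gamma$. The estimated patch is $\{(x',\hat\gamma(x'),y):x'\in B,\ y\in T\}$.

Either kind costs $O(N^d)$ evaluations.

**Fitting.** For each chart we choose a polynomial $P$ that minimizes the supremum of $|P|$ over the estimated patches of this chart. The first class of admissible polynomials is

$$P(u,w)=w^H+\sum_{j<H}\sum_{|\nu|\le N}c_{j,\nu}u^\nu w^j,\qquad|c_{j,\nu}|\le H4^{-|\nu|}.\tag{3}$$

The second class is given by

$$\deg P\le M:=H\lceil N^{d/(d+1)}\rceil,\qquad\|P\|_Q=1.\tag{4}$$

**Labeling.** Put $\tau=2^{-N/H}$. For each chart, consider the connected components of the open set

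$$\{z\in\Omega\cap\operatorname{int}Q:|P(z)|>\tau\}.\tag{5}$$

In each component we draw a uniform point $(x,y)$. We label the component *lower* if $y\le m(x)$ and *upper* otherwise. Let $m^-(x)$ be the supremum of all $y$ such that $(x,y)$ is in a lower component of some chart. Let $m^+(x)$ be the infimum of all $y$ such that $(x,y)$ is in an upper component. If there is no such $y$, we use $-R$ and $R$, respectively. The stage returns $(m^-,m^+)$.

**Theorem 2** *Let $X$ have a bounded density on $[0,1]^d$, $d\ge1$, and let $m$ be bounded and subanalytic. Put $\kappa=1/d$ if $m$ is piecewise analytic, and $\kappa=1/(d(d+1))$ otherwise. There are $c>0$ and $n_0$ such that, almost surely for all $n\ge n_0$,*

$$\int|m_n-m|\,d\mathbf P_X\le\exp(-c\,n^\kappa).\tag{6}$$

*If (1) holds, then $c$ and $n_0$ can be chosen such that also*

$$|\hat q_{n,\alpha}-q_{m(X),\alpha}|\le\exp(-c\,n^\kappa).\tag{7}$$

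**Remark 1.** The bound (7) is deduced from (6). Hence the same surrogate serves every level at which (1) holds.

**Remark 2.** The constants must depend on $m$. Let $X$ be uniform and $m(x)=x_d$. Divide $\{x_d<\alpha/2\}$ into $2n$ equal slabs and add $2$ to $m$ on a randomly chosen one. Any $n$ evaluations miss this slab with probability at least $1/2$, while for large $n$ the quantile moves by $\alpha/(4n)$. So no rate faster than $1/n$ holds uniformly, even over these simple models.

**Remark 3.** We use exact integration with respect to the known density $f$ and make no claim about arithmetic cost. The enumeration of schemes can make $c$ very small. Our results determine the order of the number of evaluations needed, but they do not assess performance at small sample sizes.

## 4 A quantile estimate based on a localized implicit surrogate

For continuous $m$ we save one dimension by working in a shrinking band around the quantile. Let $d\ge2$. A scheme is now specified by integers $H\ge1$, $K\ge2$, $L_0\ge1$, a rational starting value, finitely many charts of $\mathbb R^d$, and finitely many rational closed boxes $B\times[a,b]\subset(0,1)^d$ for each chart. We call these boxes *level probes*.

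A level probe approximates the solution $x_d=\gamma_t(x')$ of $m(x',x_d)=t$, successively with orders $N=KL_0,2KL_0,4KL_0,\dots$ For the first order we make $2N$ bisection steps at each Chebyshev node and interpolate. To pass from $N$ to $2N$, let $s_0$ be the value of the current interpolant at a new node $x'$. Compute

$$\Delta=2^N\big(m(x',s_0+2^{-N})-m(x',s_0)\big),\qquad s_{j+1}=s_j-\frac{m(x',s_j)-t}{\Delta}\quad(j=0,1,2),\tag{8}$$

and interpolate the values $s_3$ with order $2N$. Reaching order $N$ costs $O(N^{d-1})$ evaluations in total.

The stages are indexed by $L=L_0,2L_0,4L_0,\dots$ Each stage starts from a center $y$, which is initially the starting value. Put

$$\delta=2^{-L},\qquad N=KL,\qquad I=[y-2\delta,y+2\delta],\qquad\tau=\delta^{3H}.$$

**Probing.** We run each level probe up to order $N$ at $K$ equally spaced levels spanning $I$. Polynomial interpolation in $t$ gives functions $\hat\gamma_t$ for all $t\in I$. The estimated patch is $\{(x',\hat\gamma_t(x'),t):x'\in B,\ t\in I\}$.

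**Fitting.** For each chart we minimize the supremum of $|P|$ over its estimated patches among the polynomials

$$P(u,w,t)=w^H+\sum_{j<H}\sum_{|\nu|\le N}\sum_{l<K}c_{j,\nu,l}\,u^\nu w^j\Big(\frac{t-y}{2\delta}\Big)^l,\qquad|c_{j,\nu,l}|\le H4^{-|\nu|}.\tag{9}$$

**Labeling.** We label the components of

$$\{(x,t):x\in(0,1)^d\cap\operatorname{int}Q,\ t\in\operatorname{int}I,\ |P(x,t)|>\tau\}\tag{10}$$

and define $(m^-,m^+)$ as in Section 3, with the default values $-\infty$ and $+\infty$. The next center is $q_{m^-(X),\alpha}$.

**Theorem 3** *Let $d\ge2$, and let $m$ be continuous and piecewise analytic. There is a finite set $F\subset\mathbb R$, depending only on $m$, with the following property. If $X$ has a bounded density on $[0,1]^d$, if (1) holds and if $q_{m(X),\alpha}\notin F$, then there are $c>0$ and $n_0$ such that, almost surely for all $n\ge n_0$,*

$$|\hat q_{n,\alpha}-q_{m(X),\alpha}|\le\exp(-c\,n^{1/(d-1)}).$$

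**Remark 4.** Under (1) we have $\alpha=G(q_{m(X),\alpha})$, so at most $|F|$ levels are excluded. At these levels (7) still holds.

## 5 Lower bounds

In the next theorem an estimate may be randomized and may choose its $n$ evaluation points adaptively. The unfavorable function does not depend on $n$.

**Theorem 4** *Let $X$ be uniform on $[0,1]^d$, let $0<\rho<1/2$, and let $\mathcal A\subset[\rho,1-\rho]$ be countable. There is a constant $C=C(d,\rho)$ such that the following holds for any estimates $\tilde q_{n,\alpha}$ ($n\in\mathbb N$, $\alpha\in\mathcal A$) that use at most $n$ evaluations.*

*a) There is a bounded piecewise analytic $m$ such that, for every $\alpha\in\mathcal A$, condition (1) holds and almost surely*

$$|\tilde q_{n,\alpha}-q_{m(X),\alpha}|\ge\exp(-C\,n^{1/d})\quad\text{for all large }n.$$

*b) If $d\ge2$, there is an analytic $m$ for which the same statement holds with $n^{1/(d-1)}$ in place of $n^{1/d}$.*

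**Remark 5.** Since $\mathcal A$ may be infinite, excluding finitely many levels cannot improve either exponent. We do not know whether the set $F$ in Theorem 3 is needed, or whether the exponent $1/d$ is attainable for all subanalytic functions.

## 6 Proofs

### 6.1 Proof of Theorem 1

At a point of $D$, the inequalities $m_i^-\le m$ and $m\le m_j^+$ cannot both hold. So each evaluation deletes at least one envelope. The conditional law of $Z$ is absolutely continuous with respect to $\mathbf P_X$, so almost surely no valid envelope is deleted.

When the procedure stops, $m^-\le m_n\le m^+$ holds almost everywhere for each remaining envelope. For a valid envelope, $m$ satisfies the same inequalities. Both assertions follow, the second by monotonicity of quantiles. □

### 6.2 Auxiliary results

We use the following standard facts about bounded subanalytic sets; see Bierstone and Milman (1988) and van den Dries and Miller (1996).

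* They are stable under Boolean operations, closure, and images and preimages by analytic maps on compact manifolds. They have finite stratifications into subanalytic analytic manifolds.
* For nonempty $S$ we have $\dim(\overline S\setminus S)<\dim S$. Boundaries are nowhere dense null sets. A subanalytic null set in a bounded interval is finite.
* If $\dim S<d$, then all but finitely many level sets in $S$ of a bounded subanalytic function have dimension less than $d-1$.
* A bounded subanalytic function on $[0,1]^d$ is analytic outside a closed subanalytic set of dimension less than $d$. On the complement it has finitely many critical values.
* Removing a closed subanalytic set of codimension at least two does not disconnect a connected open set.

We also use Hironaka's *uniformization theorem* (Bierstone and Milman (1988), Theorem 0.1): every compact subanalytic set is the image of a compact real analytic manifold of the same dimension under an analytic map.

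Call a function on a box *regular* if, after rescaling the box to $[-1,1]^k$, it extends to a bounded holomorphic function on the polydisc of radius $8$. A function analytic near a point is regular on all sufficiently small boxes around that point. The Taylor polynomial of degree $N$ of a regular function has error $O(4^{-N})$, and interpolation of order $N$ has norm $O((\log N)^k)$. Hence, for a regular function,

$$\text{errors }O(4^{-N})\text{ at the nodes give a uniform interpolation error }O(3^{-N}).\tag{11}$$

The first lemma carries smallness from a few patches to a whole singular hypersurface. For $S\subset\mathbb R^{d+1}$, let $S^t$ be the set of points of $S$ with last coordinate $t$.

**Lemma 1** *Let $\Sigma\subset S\subset\mathbb R^{d+1}$ be compact subanalytic sets with $\dim S\le d$ and $\dim\Sigma<d$. Let $\mathcal U\subset\mathbb C^{d+1}$ be an open neighborhood of $S$, and let $\mathcal H$ be the set of holomorphic functions on $\mathcal U$ of modulus at most one. There is a compact subanalytic set $S_0$ with $\dim S_0<d$ such that the following holds.*

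*a) There is a finite set $E\subset S\setminus\Sigma$ such that for every neighborhood $V$ of $E$ there is $\theta>0$ with*

$$\|g\|_{S\setminus S_0}\le\|g\|_{S\cap V}^\theta\qquad(g\in\mathcal H).$$

*b) Let $d\ge2$. For all but finitely many $q\in\mathbb R$ there is a finite set $E\subset S^q\setminus\Sigma$ such that for every neighborhood $V$ of $E$ there are $\theta>0$ and a neighborhood $T$ of $q$ with*

$$\|g\|_{S^t\setminus S_0}\le\|g\|_{S^t\cap V}^\theta\qquad(g\in\mathcal H,\ t\in T).$$

**Proof.** Let $B\subset[-1,1]^k$ be a box with nonempty interior. There is $\theta(B)>0$ such that every holomorphic $g$ with $|g|\le1$ on the polydisc of radius $2$ satisfies

$$\|g\|_{[-1,1]^k}\le\|g\|_B^{\theta(B)}.\tag{12}$$

For $k=1$ this is the two-constants theorem (Ransford (1995), Section 4.3) for the disc slit along $B$. The general case follows by applying it to one coordinate after another.

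If $\dim S<d$, take $S_0=S$ and $E=\emptyset$. Otherwise let $\varphi$ be a uniformizing map for $S$. Its domain has finitely many components. Let $S_0$ be the union of the images of those components on which the rank of $\varphi$ is everywhere less than $d$, and let $\mathcal M$ be the union of the other components. Then $S\setminus S_0\subset\varphi(\mathcal M)$. On each component of $\mathcal M$ the rank is $d$ outside a proper analytic subset. Hence $\Sigma'=\mathcal M\cap\varphi^{-1}(\Sigma)$ has dimension less than $d$.

a) Choose one point outside $\Sigma'$ in each component of $\mathcal M$, and let $E$ be the set of their images. Given $V$, call $p\in\mathcal M$ *controlled* if there are a neighborhood $V_p$ of $p$ and $\theta_p>0$ such that

$$\|g\circ\varphi\|_{V_p}\le\|g\|_{S\cap V}^{\theta_p}\qquad(g\in\mathcal H).$$

The chosen points are controlled, and the controlled points form an open set.

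This set is also closed. Around any $p$ there are analytic coordinates in which $\varphi$ extends holomorphically to the polydisc of radius $2$, with values in $\mathcal U$. If $p$ is a limit of controlled points, the coordinate cube contains a box on which an inequality of the above form holds. By (12), such an inequality then holds on the whole cube. So every point is controlled, and compactness gives a common exponent.

b) Let $\pi$ be the last coordinate of $\varphi$ on $\mathcal M$. By Sard's theorem its critical values form a subanalytic null set, so they are finite in number. Exclude them, and also the finitely many $q$ with $\dim(\Sigma'\cap\pi^{-1}(q))\ge d-1$. For any other $q$, the fiber $\pi^{-1}(q)$ is empty or a compact analytic manifold of dimension $d-1$. Choose one point outside $\Sigma'$ in each of its components, and let $E$ be the set of their images.

Now call $p\in\pi^{-1}(q)$ controlled if there are a neighborhood $V_p\subset\mathcal M$ of $p$, a neighborhood $T_p$ of $q$ and $\theta_p>0$ such that

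$$\|g\circ\varphi\|_{V_p\cap\pi^{-1}(t)}\le\|g\|_{S^t\cap V}^{\theta_p}\qquad(g\in\mathcal H,\ t\in T_p).$$

The chosen points are again controlled. Near each point of the fiber there are analytic coordinates $(s,t)$ with $t=\pi$. A neighborhood of a controlled point contains a product of a box in $s$ and an interval around $q$. Applying (12) in $s$, for each fixed $t$ and with this same box, shows that the controlled points are open and closed in the fiber. So finitely many $V_p$ cover the fiber. By compactness of $\mathcal M$ they also cover $\pi^{-1}(t)$ for $t$ near $q$. □

**Lemma 2** *Fix integers $r,k,l,H$. Suppose that a subset of $\mathbb R^k\times\mathbb R^l$ is defined by a Boolean combination of $r$ polynomial inequalities, each of degree at most $N\ge1$ in the first $k$ variables and at most $H$ in the last $l$ variables. Then it has at most $CN^k$ connected components, where $C=C(r,k,l,H)$.*

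**Proof.** For $l=0$ this is the Oleinik–Petrovsky–Thom–Milnor bound; see Basu, Pollack and Roy (2006), Chapter 7.

In general, regard the polynomials as polynomials in the last $l$ variables, and treat their coefficients as new variables $a$. This gives one of finitely many semialgebraic sets in $(a,v)$, $v\in\mathbb R^l$, none of which depends on $N$. Take a cylindrical decomposition of it (ibid., Chapter 5). Each cell is homeomorphic to $D\times(0,1)^j$ by a map preserving $a$, where $D$ is its projection to the $a$-space.

The actual coefficients are polynomials of degree at most $N$ on $\mathbb R^k$. By the case $l=0$, the preimage of $D$ under this coefficient map has $O(N^k)$ components. Over each of them, the preimage of the cell is connected. Summing over the cells proves the lemma. □

### 6.3 Proof of Theorem 2

We construct a scheme for the given $m$. Fix an integer $R>\sup|m|$.

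*Step 1: choice of charts.* Suppose that $m$ is piecewise analytic, and let $z\in\overline\Omega$. Near $z$, the boundary $\partial A$ lies in the zero set of an analytic function $h\not\equiv0$, namely the product of the nonzero functions describing $A$.

Choose a rational direction such that $h$ does not vanish identically on the line through $z$ in this direction. The Weierstrass preparation theorem gives a chart with $z\in\operatorname{int}Q$ and a monic polynomial $W(u,w)$ in $w$ that vanishes on $\partial A\cap Q$. Taking $Q$ small, we may assume that the coefficients of $W$ are bounded holomorphic functions of $u$ on the polydisc of radius $4$. The interiors of finitely many such boxes cover $\overline\Omega$. We use these charts and the class (3).

If $m$ is only subanalytic, we use one chart with $\overline\Omega\subset\operatorname{int}Q$ and the class (4).

*Step 2: choice of probes.* Let $A_1$ be the closure of the interior of $A$, and $A_2$ the closure of the interior of its complement. These two sets cover $\mathbb R^{d+1}$. Fix a chart and put

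$$S^*=A_1\cap A_2\cap\Omega\cap\operatorname{int}Q,\qquad S=\overline{S^*}.$$

Then $S\subset\partial A\cap Q$ and $\dim S\le d$. There is a compact subanalytic $\Sigma\subset S$ with $\dim\Sigma<d$ such that every $z=(x,y)\in S\setminus\Sigma$ has the following properties:

1. $z\in S^*$, and $\partial A$ is an analytic hypersurface near $z$.
2. The projection of this hypersurface to the $x$-space has constant rank near $z$.
3. If this rank is $d$, then $m$ is analytic near $x$.

Indeed, the first two properties fail only on a set of dimension less than $d$, by stratification. The same holds for the third, because a projection of rank $d$ is a local diffeomorphism.

If the rank is $d$, then $\partial A$ coincides near $z$ with the graph of $m$. We choose a graph probe around $x$ on which $m$ is regular. Its true patch is the graph of $m$ over $B$.

Otherwise the rank is $d-1$ and the hypersurface is vertical. After a permutation of the coordinates it has the form $x_d=\gamma(x')$ with $\gamma$ analytic. Locally, each of its two sides is connected and misses $\partial A$. Since $z\in A_1\cap A_2$, one side lies in $A$ and the other in its complement. We choose a small wall probe around $z$ such that $\gamma$ is regular on $B$ and takes values in $(a,b)$. Its true patch is $\{(x',\gamma(x'),y):x'\in B,\ y\in T\}$. The bisections determine $\gamma$ at the nodes up to $4^{-N}$.

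In both cases we can arrange that the true patch lies in $\partial A\cap\operatorname{int}Q$ and contains a neighborhood of $z$ in $S$. By (11), its Hausdorff distance from the estimated patch is $O(3^{-N})$.

Apply Lemma 1 a), with $\mathcal U$ the polydisc of radius $2$ in the chart coordinates, and place one probe at each point of $E$. Let $\Gamma$ be the union of the true patches. We obtain $\theta>0$ with

$$\|g\|_{S\setminus S_0}\le\|g\|_\Gamma^\theta\qquad(g\in\mathcal H).\tag{13}$$

This exponent does not depend on $H$, which we choose next.

*Step 3: the fitted polynomial is small on $S\setminus S_0$.* All polynomials (3) are bounded on $\mathcal U$ by some $\Lambda=C$. By Bernstein's growth inequality, all polynomials (4) are bounded by $\Lambda=C^M$ on any fixed bounded subset of $\mathbb C^{d+1}$. In both cases $\log\Lambda=o(N)$, and the polynomials are Lipschitz on $Q$ with constant $C\Lambda$.

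We claim that, for a sufficiently large fixed $H$, the class contains a polynomial $P_0$ with

$$\|P_0\|_\Gamma\le C\Lambda2^{-N}.\tag{14}$$

For (3), multiply $W$ by a power of $w$ so that it has degree $H$, and truncate the Taylor series of its coefficients at degree $N$. By Cauchy's estimates the result belongs to the class for large $H$, and it differs from the untruncated function by $O(2^{-N})$ on $Q$. The latter vanishes on $\Gamma$.

For (4), each true patch is the image of $[-1,1]^d$ under a map $\sigma$ with regular components. Require all Taylor coefficients of $P_0\circ\sigma$ of order at most $N$ to vanish. With $r$ probes these are at most $r(N+1)^d$ linear conditions. The space of polynomials of degree at most $M$ has dimension at least $H^{d+1}N^d/(d+1)!$. So for large $H$ there is a nonzero solution, which we normalize. Since $|P_0\circ\sigma|\le C^M$ on the polydisc of radius $8$, Cauchy's estimates give (14).

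For large $N$ the estimated patches lie in $Q$. By the Lipschitz bound, (14) also holds on them, with a larger constant. The same bound then holds there for the minimizer $P$, and the Lipschitz bound transfers it back to $\Gamma$. Applying (13) to $P/\Lambda$ yields

$$\|P\|_{S\setminus S_0}\le\Lambda\,(C2^{-N})^\theta.$$

We take $H>1/\theta$ for every chart. Then, for all large $N$,

$$\|P\|_{S\setminus S_0}\le2^{-N/H}=\tau.\tag{15}$$

*Step 4: the envelope is valid.* Let $O$ be a component of (5). The set $O\setminus S_0$ is connected, since $S_0$ has codimension at least two. By (15) it misses $A_1\cap A_2$. It therefore meets only one of the closed sets $A_1,A_2$. So up to a null set, $O$ lies in $A$ or in its complement, and almost surely its label says which.

By Fubini's theorem, for almost every $x$ the vertical section of each lower component lies in $(-\infty,m(x)]$ up to a null set. The section is open, so its supremum is at most $m(x)$. The same argument applies to upper components. Hence $m^-\le m\le m^+$ almost everywhere.

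*Step 5: width and cost.* A point $(x,y)\in\Omega$ with $m^-(x)<y<m^+(x)$ belongs to no labeled component. Therefore

$$\int(m^+-m^-)\,dx\le\sum_Q\operatorname{vol}\{z\in Q:|P(z)|\le\tau\}.\tag{16}$$

For (3), the inequality $|P(u,w)|\le\tau$ forces $w$ to lie within $\tau^{1/H}$ of one of the $H$ complex roots of $P(u,\cdot)$. So (16) is at most $C2^{-N/H^2}$.

For (4) we use the inequality of Brudnyi and Ganzburg (1973). For a polynomial of degree at most $M$, a convex body $Q\subset\mathbb R^{d+1}$ and a subset $U$ of positive measure, it states that

$$\|P\|_Q\le\big(4(d+1)\operatorname{vol}Q/\operatorname{vol}U\big)^M\|P\|_U.$$

So (16) is at most $C\tau^{1/M}\le C\exp(-cN^{1/(d+1)})$.

By Lemma 2, the set (5) has $O(N^d)$ components for (3), and $O(M^{d+1})=O(N^d)$ components for (4). All stages up to $N$ together thus use $O(N^d)$ evaluations. Our scheme has a fixed position in the enumeration, so for large $n$ it completes a stage with $N\ge cn^{1/d}$. Since $f$ is bounded, Theorem 1 gives (6).

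Finally, let $\varepsilon$ be the right-hand side of (6). By Markov's inequality, $\mathbf P_X\{|m_n-m|>\sqrt\varepsilon\}\le\sqrt\varepsilon$. Hence

$$G(y-\sqrt\varepsilon)-\sqrt\varepsilon\le\mathbf P_X\{m_n\le y\}\le G(y+\sqrt\varepsilon)+\sqrt\varepsilon.$$

Under (1), the two $\alpha$-quantiles therefore differ by at most $C\sqrt\varepsilon$. This proves (7). □

### 6.4 Proof of Theorem 3

*Step 1: charts and exceptional levels.* Let $(x_0,t_0)\in[0,1]^d\times[\min m,\max m]$. Near this point, the graph of $m$ lies in the zero set of an analytic $h\not\equiv0$. Write $h=(t-t_0)^jh_1$ with $h_1(\cdot,t_0)\not\equiv0$, and apply Weierstrass preparation to $h_1$ in a suitable rational direction of the $x$-space.

We obtain a chart of $\mathbb R^d$ with $x_0\in\operatorname{int}Q$, an open interval $T\ni t_0$, and a monic polynomial $W(u,w,t)$ in $w$. It vanishes on the part of the graph in $Q\times(T\setminus\{t_0\})$. Its coefficients are bounded and holomorphic for $u$ in the polydisc of radius $4$ and $t$ in a complex neighborhood of $\overline T$. Select a finite cover by sets $\operatorname{int}Q\times T$.

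For each selected chart, let $S$ be the graph of $m$ over $Q\cap[0,1]^d$. It is compact because $m$ is continuous. Let $\Sigma$ be the part of $S$ lying over $\partial Q$, over the boundary of the cube, or over a closed subanalytic set of dimension less than $d$ outside which $m$ is analytic. Let $\mathcal U$ be the product of the polydisc of radius $2$ and $\mathbb C$.

Let $F$ consist of the selected values $t_0$, the critical values of $m$ off the lower-dimensional set just mentioned, and the values excluded by Lemma 1 b) for these charts. This set is finite and depends only on $m$.

Now let $q=q_{m(X),\alpha}\notin F$, and keep the charts with $q\in T$. The interiors of their boxes cover $[0,1]^d$.

*Step 2: probes.* At each point $(x,q)$ of the set $E$ from Lemma 1 b), the function $m$ is analytic with nonzero gradient. By the implicit function theorem there is a level probe $B\times[a,b]\subset\operatorname{int}Q$ around $x$ with the following properties. On it, $m$ is analytic and $\partial m/\partial x_d\ne0$. For $t$ near $q$, the set $\{m=t\}$ in the probe is the graph of a function $\gamma_t$ with values in a fixed compact subinterval of $(a,b)$. This function is jointly analytic in $(x',t)$, and regular on $B$ with a bound independent of $t$.

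Let $\Gamma$ be the part of the graph of $m$ over the probes of a chart. Lemma 1 b) gives $\theta>0$ such that, for $t$ near $q$,

$$\|g\|_{S^t\setminus S_0}\le\|g\|_{\Gamma^t}^\theta\qquad(g\in\mathcal H).\tag{17}$$

Choose $H$ larger than the degrees and the coefficient bounds of all $W$. Next choose $K\ge2$ with $K\theta>3H$ for all charts. Finally choose $L_0$ large and a rational starting value within $2^{-L_0}$ of $q$. The constants in the following error bounds may depend on $H$ and $K$, but not on $L_0$.

We check that a level probe has error at most $2^{-N}$ at each order $N$, uniformly for $t$ near $q$. For $N=KL_0$ this follows from (11). Suppose that it holds for $N$. By the mean value theorem, each iteration in (8) multiplies the error by a factor

$$1-\frac{\partial_dm(x',\zeta)}{\partial_dm(x',\zeta')},$$

where $\zeta$ and $\zeta'$ are within $2\cdot2^{-N}$ of $\gamma_t(x')$. This factor is $O(2^{-N})$. Thus $|s_3-\gamma_t(x')|\le C4^{-2N}$. By (11), the new interpolant has error at most $C3^{-2N}\le2^{-2N}$.

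*Step 3: one stage produces a valid envelope.* Assume that $|y-q|\le\delta$ at the start of a stage. For large $L_0$, the interval $I$ lies in all neighborhoods of $q$ used above and contains none of the values $t_0$. Since $2^{-N}=\delta^K$, interpolation at $K$ levels gives

$$\|\hat\gamma_t-\gamma_t\|_B\le C\delta^K\qquad(t\in I).$$

Multiply $W$ by a power of $w$ so that it has degree $H$. Truncate its coefficients at degree $N$ in $u$ and at degree $K-1$ in $t-y$. By Cauchy's estimates, the result belongs to (9) and the truncation error on $Q\times I$ is at most $C\delta^K$.

For $t\in I$, all polynomials (9) are bounded by a constant on the polydisc of radius $2$ in $(u,w)$. The comparison in Step 3 of Section 6.3 therefore gives $\|P\|_{\Gamma^t}\le C\delta^K$ for the minimizer. For each $t\in I$, apply (17) to $P(\cdot,t)/C$, regarded as a function independent of the last coordinate. We get

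$$\|P\|_{S^t\setminus S_0}\le C\delta^{K\theta}\le\delta^{3H}=\tau.$$

If $O$ is a component of (10), then $O\setminus S_0$ is connected and misses the graph of $m$. So $m(x)-t$ has constant sign on it. By continuity, $t\le m(x)$ on all of $O$, or $t\ge m(x)$ on all of $O$. Almost surely the label records the correct alternative, and the envelope is valid.

*Step 4: contraction.* Let $t\in\operatorname{int}I$, and let $U_t$ be the set of $x\in(0,1)^d$ for which $(x,t)$ lies in no labeled component. Since each $P$ is monic of degree $H$ in $w$ and $f$ is bounded,

$$\mathbf P_X(U_t)\le C\tau^{1/H}=C\delta^3.$$

For $x\in(0,1)^d\setminus U_t$, the inequality $m(x)<t$ implies $m^+(x)\le t$. Likewise $m(x)>t$ implies $m^-(x)>t$, because the components are open. As $G$ is continuous near $q$, it follows that

$$\mathbf P_X\{m^+\le t\}\ge G(t)-C\delta^3,\qquad\mathbf P_X\{m^-\le t\}\le G(t)+C\delta^3.$$

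Use the first inequality at $t=q+C'\delta^3$ and the second at $t=q-C'\delta^3$, with $C'$ a sufficiently large constant. Both levels lie in $\operatorname{int}I$ when $L_0$ is large. By (1),

$$q-C'\delta^3\le q_{m^-(X),\alpha}\le q\le q_{m^+(X),\alpha}\le q+C'\delta^3.\tag{18}$$

In particular, the next center is within $\delta^2=2^{-2L}$ of $q$. By induction, almost surely every stage returns a valid envelope satisfying (18).

*Step 5: cost.* Probing costs $O(N^{d-1})$ evaluations per stage. The polynomials (9) have bounded degree in $(w,t)$, so by Lemma 2 the set (10) has $O(N^{d-1})$ components. All stages up to $L$ together therefore use $O(L^{d-1})$ evaluations. For large $n$ the scheme completes a stage with $L\ge cn^{1/(d-1)}$. Theorem 1 and (18) give the assertion. □

### 6.5 Proof of Theorem 4

*Step 1: a random model.* Put $k=d-1$ and $e_\nu(x')=\prod_{i=1}^k\cos(\pi\nu_ix_i)$ for $\nu\in\mathbb N_0^k$. For $k=0$ there is one index, with $e_\nu=1$. Let the $\xi_\nu$ be independent and uniform on $[-1,1]$, and define

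$$\gamma=\frac\rho2+a\sum_\nu\xi_\nu e^{-|\nu|}e_\nu,\qquad\text{where }a\sum_\nu e^{-|\nu|}=\frac\rho4.$$

This function is analytic on $\mathbb R^k$ and takes values in $[\rho/4,3\rho/4]$. In cases a) and b), respectively, we use

$$m(x)=x_d+2\cdot\mathbf 1_{\{x_d<\gamma(x')\}}\qquad\text{and}\qquad m(x)=x_d+\gamma(x').$$

In both cases $G(y)=y-\int\gamma$ for $3\rho/4<y<1$, where the integral is over $[0,1]^k$. Hence $q_{m(X),\alpha}=\alpha+\int\gamma$, and (1) holds for all $\alpha\in[\rho,1-\rho]$.

Fix $n$ and $\alpha$. Let $N=\lceil n^{1/d}\rceil$ in case a) and $N=\lceil n^{1/k}\rceil$ in case b). Condition on the internal randomness of the estimate and on all $\xi_\nu$ with $\nu\notin\{0,\dots,2N\}^k$. The remaining vector $\xi$ is uniform on $\mathcal C=[-1,1]^D$, where $D=(2N+1)^k$. We identify such vectors with the corresponding functions $\gamma$. For $\mathcal C'=(1-e^{-N})\mathcal C$ we have $\mathbf P\{\xi\notin\mathcal C'\}\le De^{-N}$.

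Let $\mathcal K\subset\mathcal C$ be the set of vectors that lead to the same evaluation points and answers as $\xi$. Each answer is a linear inequality in case a) and a linear equation in case b). By induction over the evaluations, $\mathcal K$ is convex, and the conditional law of $\xi$ given the answers is uniform on $\mathcal K$ within its affine hull.

*Step 2: an undetected perturbation.* Let $\mathcal V$ be the span of the $e_\nu$ with $\nu\in\{0,\dots,N\}^k$. We claim that, outside an event of probability $De^{-N}+2^{-n}$, there are $\gamma_0\in\mathcal K\cap\mathcal C'$ and $p\in\mathcal V$ with the following properties:

1. $|p|\le1$, and some coefficient of $p$ has modulus at least $e^{-CN}$.
2. Every function between $\gamma_0-|p|$ and $\gamma_0+|p|$ gives the observed answers.

In case b) we have $\dim\mathcal V=(N+1)^k>n$. So some $p\in\mathcal V$ of supremum norm one vanishes at the projections $x'$ of all evaluation points. One of its coefficients has modulus at least $(N+1)^{-k}$. If $\xi\in\mathcal C'$, we take $\gamma_0=\gamma$.

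In case a) there are at most $2^n$ possible sets $\mathcal K$. Hence, outside an event of the stated probability,

$$\operatorname{vol}(\mathcal K\cap\mathcal C')\ge4^{-n}\operatorname{vol}\mathcal C.$$

By Fubini's theorem, some section of $\mathcal K\cap\mathcal C'$ parallel to $\mathcal V$ occupies at least the fraction $4^{-n}$ of the corresponding section of $\mathcal C$. This section contains two points that differ in some coordinate by at least

$$4^{-n/(N+1)^k}\ge4^{-N}.$$

Write them as $\gamma_0\pm p$. By convexity, $\gamma_0\in\mathcal K\cap\mathcal C'$. Moreover $|p|\le1$, and $p$ has a coefficient of modulus at least $ae^{-kN}4^{-N}/2$. Each answer is monotone in the value $\gamma(x')$ and is the same for $\gamma_0+p$ and $\gamma_0-p$. This gives the second property.

*Step 3: the perturbation moves the quantile.* The function $p^2$ lies in the span of the $e_\nu$ with $\nu\in\{0,\dots,2N\}^k$, and its coefficients have modulus at most $2^k$. Thus

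$$\gamma_0+sp^2\in\mathcal C\qquad\text{for }0\le s\le a2^{-k}e^{-(2k+1)N}.$$

Since $sp^2\le|p|$, these functions belong to $\mathcal K$. By orthogonality, $\int p^2\ge2^{-k}e^{-2CN}$. So the range of the affine functional $\int\gamma$ on $\mathcal K$ has length $\ell\ge e^{-C_1N}$, with $C_1=C_1(d,\rho)$.

Under the uniform law on a convex set of dimension at most $D$, an affine functional whose range has length $\ell$ has a density bounded by $D/\ell$. To see this, join any level section to points where the functional is extremal, and compare the volume of the two resulting cones with that of the set. Consequently,

$$\mathbf P\big\{|\tilde q_{n,\alpha}-q_{m(X),\alpha}|\le e^{-(C_1+1)N}\big\}\le3De^{-N}+2^{-n},$$

where the probability refers to both the random model and the randomness of the estimate.

The right-hand side is summable in $n$. By the Borel–Cantelli lemma and Fubini's theorem, almost every $\gamma$ gives a model for which the asserted bound holds almost surely for all large $n$. Since $\mathcal A$ is countable, one $\gamma$ works for all $\alpha\in\mathcal A$. □
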